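\documentclass[a4paper,11pt]{article}
\usepackage{latexsym,amsfonts,amsmath,amssymb}
\def\NN{\mathbb{N}}
\def\RR{\mathbb{R}}
\def\XX{\mathbb{X}}
\def\YY{\mathbb{Y}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\one{\mathbf{1}}
\newcommand{\proof}{\noindent\textbf{Proof:} }
\newcommand{\qed}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A zero-one law for the quantization of nonlinear filters,\\ and polynomial-time control under partial observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper characterizes the partially observed controlled Markov chains whose filter can be quantized in total variation, uniformly in time, in the initial law and in the policy. Either no finite grid improves on the trivial error $1$, or the error $\epsilon$ is reached with the last $O(\log(1/\epsilon))$ actions and observations and $O(\log(1/\epsilon))$ additional bits. The second case occurs exactly under a conditional form of Doeblin's condition, which requires neither continuity nor filter stability. Under this condition, with a fixed number of actions and arbitrary observations, a randomized scheme approximates the value in time polynomial in the horizon, the inverse accuracy and the number of hidden states. It extends to piecewise deterministic hidden dynamics in any dimension.
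\end{abstract}

\section{Introduction}

This paper studies when the filter of a partially observed Markov chain can be discretized, and at what cost. Stopping and control problems under partial observation become fully observed when the filter is taken as the state. This state is a probability measure, and a grid on the space of measures is exponentially large in the number of hidden states. Some obstruction must exist, since the control problem is PSPACE-hard \cite{PT87}. We want to know for which models the filter stays close to a much smaller set, and whether an algorithm can exploit this.\\

Quantization of the filter was proposed in \cite{PRS05} for finitely many hidden states. Our starting point is \cite{dSDN}, where de Saporta, Dufour and Nivot treat a continuous hidden state. They assume a bounded Lipschitz transition density with respect to a product of reference measures, together with a lower bound. They quantize the reference measure first and the resulting filter next. The dimension of the second step grows with the accuracy, so that general quantization rates call for exponentially many points in a power of $1/\epsilon$, and the constants are exponential in the horizon. In \cite{SYL}, quantized filters are shown to converge under continuity assumptions. In \cite{HLR07}, the cost of planning is bounded by a covering number of the reachable filters, which remains to be estimated.

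Small bounds are known in particular situations. The finite-window methods of \cite{KY22,KBY24} rely on filter stability. The polynomial algorithm of \cite{BRS96} needs deterministic observations that leave boundedly many possible states. The algorithms of \cite{GMR,DJS26} need informative sensors and take quasi-polynomial time. For stopping problems with a conditional simulator, the method of \cite{GC} is polynomial in the horizon, with an exponent of order $1/\epsilon$. To our knowledge, no necessary and sufficient condition has been published.\\

We give such a condition. Let $\mathcal{E}(L,M)\in[0,1]$ be the best uniform error in total variation of a grid of $M$ points that may depend on the last $L$ actions and observations. Our main result, Theorem~\ref{th:main}, is the alternative
\[
\mathcal{E}(L,M)=1\ \text{ for all }L,M,\qquad\text{or}\qquad \mathcal{E}(jL_*,M_*^{\,j})\le 2^{-j}\ \text{ for some }L_*,M_*\text{ and all }j.
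\]
The second case holds if and only if a fixed fraction of the transition law has a bounded density with respect to a reference measure \emph{that may depend on what has been observed}. The rest of the transition is arbitrary, and the filter need not forget its initial condition. Theorem~\ref{th:algo} turns any bound on $\mathcal{E}$ into an algorithm, which needs to know neither the grids nor the reference measures. For instance, with a fixed number of actions, finite models can be solved to any accuracy in polynomial time as soon as the conditional mutual information between consecutive hidden states is bounded. Our constants are large, and we make no claim about practical efficiency.

The proofs borrow several tools. Refining a covering along a map that is a contraction plus a compact part is the construction of exponential attractors \cite{EMZ00}. For the filter the contraction holds only on average, so we let the scale of the grid be random and count its trajectories. Compactness comes from Maurey's sampling argument \cite{Pisier}. To compute the grids we use the link between small balls and entropy \cite{KL93} and the trimming of lists \cite{IK75}. We combine them with the multilevel Picard estimator of \cite{BJKK} and the shared random grids of \cite{Rust}.\\

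Section~\ref{sec:pb} introduces the model and the condition. Section~\ref{sec:quant} proves the zero-one law, and Section~\ref{sec:approx} builds the numerical scheme. Section~\ref{sec:ex} gives examples and lower bounds. The Appendix contains the discretization of a continuous hidden state.

\section{Problem formulation}\label{sec:pb}

For a standard Borel space $\XX$, $\mathcal{P}(\XX)$ is the set of its probability measures and $\one$ is the constant function $1$. We write $\|\cdot\|$ for the total variation norm, $d(\theta,\theta')=\frac12\|\theta-\theta'\|\le1$ for the distance on $\mathcal{P}(\XX)$, and $d(\theta,\Gamma)$ for the distance to a set. For a positive measure $m$, let $[m]=m/\|m\|$. If the mass is zero or infinite, $[m]$ is a fixed element $\theta_*$ of $\mathcal{P}(\XX)$. By the triangle inequality, finite positive measures satisfy
\begin{equation}\label{eq:norm}
\|m\|\,d([m],[m'])\le\|m-m'\|.
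\end{equation}
The letter $C$ denotes universal constants, and $0\cdot\infty=0$.

\subsection{Control problem and filter}

The hidden space $\XX$ and the observation space $\YY$ are standard Borel, and $\nu$ is a $\sigma$-finite measure on $\YY$. The action set $\mathbb{A}$ is finite, with $A\ge2$ elements. Given the past, $X_t=x$ and the action $a_t=a$, the pair $(X_{t+1},Y_{t+1})$ has law
\[
R_{a,y}(x,dx')\,\nu(dy),
\]
where $R_{a,y}$ is a finite positive kernel, measurable in $y$. A dependence on $Y_t$, as in \cite{dSDN}, is covered by including a copy of $Y_t$ in the hidden state.

A \emph{word} of length $|w|=L$ is a sequence $w=(a_0,y_1)\cdots(a_{L-1},y_L)$, and $R_w=R_{a_0,y_1}\cdots R_{a_{L-1},y_L}$. A \emph{policy} $\pi$ chooses $a_t$ as a measurable function of $y_1,\dots,y_t$. It turns each $\mathbf{y}\in\YY^L$ into a word $w^\pi(\mathbf{y})$, and we set
\[
\int_\pi F(w)\,dw=\int_{\YY^L}F(w^\pi(\mathbf{y}))\,\nu^{\otimes L}(d\mathbf{y}).
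\]
When a prefix is fixed, the remaining decisions again form a policy. Bounds that are uniform in $\pi$ can therefore be applied block by block, from the right.

Let $W_t$ be the word observed up to time $t$. If $X_0$ has law $\theta$, the filter is $\Theta_t=\Phi(\theta,W_t)$, where $\Phi(\theta,w)=[\theta R_w]$, and
\[
\EE^\pi_\theta[F(W_L)]=\int_\pi \theta R_w\one\;F(w)\,dw .
\]

The rewards $h_t(x,a)\in[0,1]$ are measurable and vanish from the horizon $T$ on. Let $J^\pi_t(x)\in[0,T]$ be the expected total reward when $\pi$ is started at time $t$ from $x$. For a finite positive measure $m$, the value $V_t(m)=\sup_\pi m(J_t^\pi)$ satisfies the Bellman equation (see \cite[Chapter 5]{BR11})
\begin{equation}\label{eq:bellman}
V_t(m)=\max_{a\in\mathbb{A}}\Big\{m\big(h_t(\cdot,a)\big)+\int_\YY V_{t+1}(mR_{a,y})\,\nu(dy)\Big\},
\end{equation}
and $|V_t(\theta)-V_t(\theta')|\le T\,d(\theta,\theta')$. The goal is to approximate $V_0(\theta_0)$. The stopping problem of \cite{dSDN}, with its reward rescaled to $[0,1]$, is a case with $A=2$ in which a binary coordinate records whether the process has been stopped.

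\subsection{Quantization error and the conditional Doeblin condition}

\begin{definition}
For $L,M\ge1$, an $(L,M)$-grid $\Gamma$ is a family of $M$ measurable maps from the words of length $L$ to $\mathcal{P}(\XX)$. The set of their values at $w$ is $\Gamma(w)$. The quantization error is
\[
\mathcal{E}(L,M)=\inf_\Gamma\ \sup_{\theta,\pi}\ \EE^\pi_\theta\big[d\big(\Theta_L,\Gamma(W_L)\big)\big].
\]
\end{definition}
Conditioning on $W_{t-L}$ shows that a grid, applied to the last $L$ letters, obeys the same bound at every time $t\ge L$. The case $M=1$ measures the forgetting of the initial law. In general, $\log_2M$ bits about the remote past may be kept.

\medskip\noindent\textbf{Assumption A.} There exist an integer $\ell\ge1$ and numbers $\kappa\ge1$, $\delta\in(0,1]$ with the following property. For words $w$ of length $\ell$, there are positive kernels with $R_w=B_w+S_w$, functions $g_w:\XX\to\RR_+$ and measures $\lambda_w\in\mathcal{P}(\XX)$, all jointly measurable, such that for all $x$ and $\pi$
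\begin{itemize}
\item[(A1)] $B_w(x,\cdot)\le g_w(x)\lambda_w$,
\item[(A2)] $\int_\pi g_w(x)\,dw\le\kappa$,
\item[(A3)] $\int_\pi S_w\one(x)\,dw\le1-\delta$.
\end{itemize}
Without observations or control, this is Doeblin's classical condition for quasi-compactness \cite{YK41}. It is an upper bound on a part of the kernel, and it does not imply mixing. For example, every model with $\kappa$ hidden states satisfies it with $\ell=\delta=1$.

\section{Quantization results}\label{sec:quant}

We encode the filter by successive corrections. The current estimate is updated by Bayes' rule over a block of observations, and is then corrected with a bounded number of bits. On average, each block halves the error.

\subsection{Successive refinement}\label{sec:refine}

In this subsection we suppose Assumption A. For later use, we do not require the kernels to preserve mass. We only suppose that, for some $c_0\ge1$,
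\begin{equation}\label{eq:c0}
\int_\pi R_w\one(x)\,dw\le c_0\quad\text{for all $x$, all $\pi$ and all lengths that are multiples of $\ell$.}
\end{equation}
Set
\[
\alpha=\frac1{640c_0^2},\qquad n_0=\big\lceil\delta^{-1}\log(1/\alpha)\big\rceil,\qquad \bar\kappa=\frac{n_0c_0\kappa}{\delta},\qquad L_*=2n_0\ell .
\]

\begin{lemma}\label{lem:amp}
Assumption A holds with $(n_0\ell,\bar\kappa,1-\alpha)$ in place of $(\ell,\kappa,\delta)$.
\end{lemma}
\proof Cut $w$ into words $w_1,\dots,w_{n_0}$ of length $\ell$. Then
\[
R_w=\sum_{i=1}^{n_0}S_{w_1}\cdots S_{w_{i-1}}B_{w_i}R_{w_{i+1}\cdots w_{n_0}}+S_{w_1}\cdots S_{w_{n_0}} .
\]
The last term has integrated mass at most $(1-\delta)^{n_0}\le\alpha$. Put $m_i=\lambda_{w_i}R_{w_{i+1}\cdots w_{n_0}}$ and $g^i=\|m_i\|\,S_{w_1}\cdots S_{w_{i-1}}g_{w_i}$. The $i$-th term is at most $g^i(x)[m_i]$, and $\int_\pi g^i(x)dw\le c_0\kappa(1-\delta)^{i-1}$. So we may take $\lambda_w=n_0^{-1}\sum_i[m_i]$ and $g_w=n_0\sum_ig^i$. For each $x$, the words for which some $\|m_i\|$ or $g^i(x)$ is infinite form a null set. There we put $g_w(x)=0$ and move the whole kernel into the remainder. \qed

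The next lemma replaces the regularity of the transition density.

\begin{lemma}\label{lem:cover}
Let $\mu,\lambda\in\mathcal{P}(\XX)$ and let $b:\XX^2\to[0,1]$ be measurable. Define $Kf(u)=\int f(x)b(x,u)\mu(dx)$ and
\[
\mathcal{F}=\big\{f:\ |f|\le\bar\kappa^2,\ \ \mu(|f|)\le\bar\kappa,\ \ \lambda(K|f|)\le1\big\}.
\]
Any subset of $K\mathcal{F}$ whose elements are more than $\alpha$ apart in $L^1(\lambda)$ has at most
$J_*=\lfloor2\exp\big(65\alpha^{-2}\bar\kappa(4\log\bar\kappa+2)\big)\rfloor$ elements.
\end{lemma}
\proof Let $n=\lceil64\bar\kappa^2/\alpha^2\rceil$. Draw independently $\xi_1,\dots,\xi_n$ from $\mu$ and $U_1,\dots,U_n$ uniformly in $[0,1]$. For $f\in\mathcal{F}$, set
\[
z_i(f)=\mathrm{sign}(f(\xi_i))\,I_{\{\bar\kappa^2U_i\le|f(\xi_i)|\}},\qquad \widehat Kf=\frac{\bar\kappa^2}n\sum_{i=1}^nz_i(f)\,b(\xi_i,\cdot).
\]
The variable $\widehat Kf(u)$ has mean $Kf(u)$ and variance at most $\bar\kappa^2K|f|(u)/n$. By Jensen's inequality, $\EE\|\widehat Kf-Kf\|_{L^1(\lambda)}\le\bar\kappa/\sqrt n\le\alpha/8$. The expected number of nonzero $z_i(f)$ is at most $n/\bar\kappa$. Hence, with probability at least $1/2$, the error is at most $\alpha/2$ and $z(f)$ has at most $4n/\bar\kappa$ nonzero entries.

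Given a finite separated family, some outcome has these two properties for at least half of its members. Those members have distinct vectors $z(f)$. The number of such vectors is at most
\[
\sum_{i\le4n/\bar\kappa}\binom ni2^i\le\bar\kappa^{4n/\bar\kappa}(1+2/\bar\kappa)^n\le\exp\Big(\frac n{\bar\kappa}(4\log\bar\kappa+2)\Big),
\]
and $n\le65\bar\kappa^2/\alpha^2$. \qed

We now describe one correction. Below, $\theta$ is the true filter, $\hat\theta$ is its estimate, and $s$ is the accuracy aimed at.

\begin{lemma}\label{lem:step}
There are measurable maps $\Psi_i(\hat\theta,w,s)\in\mathcal{P}(\XX)$, $1\le i\le J_*$, and $\tau(\theta,\hat\theta,w)\in[0,\infty]$, defined for $\theta,\hat\theta\in\mathcal{P}(\XX)$, $|w|=L_*$ and $s\in(0,1]$, such that
\begin{gather}
\min_i d\big(\Phi(\theta,w),\Psi_i(\hat\theta,w,s)\big)\le s\quad\text{whenever }s\ge\tau\wedge1,\label{eq:step1}\\
\int_\pi\theta R_w\one\;\tau(\theta,\hat\theta,w)\,dw\le\frac{d(\theta,\hat\theta)}{16c_0}\quad\text{for every }\pi.\label{eq:step2}
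\end{gather}
\end{lemma}
\proof Cut $w$ into two halves, and index by $1$ and $2$ the objects that Lemma~\ref{lem:amp} attaches to them. Then $R_w=B+S$, with $B=B_1B_2$ and $S=S_1R_2+B_1S_2$, and $\int_\pi S\one\,dw\le2c_0\alpha$. Write $B_2(x,du)=g_2(x)b(x,u)\lambda_2(du)$ with a jointly measurable $b\in[0,1]$. Apply Lemma~\ref{lem:cover} with $\mu=[g_2\lambda_1]$ and $\lambda=\lambda_2$. A maximal separated family gives signed measures $\chi_1,\dots,\chi_{J_*}$, possibly repeated, that form an $\alpha$-net of
\[
\mathcal{K}_w=\{(Kf)\lambda_2:\ f\in\mathcal{F}\}.
\]
They can be chosen measurably in $w$. Indeed, enumerate the rational simple functions on a countable generating algebra. Those lying in $\mathcal{F}$ are dense in $\mathcal{F}$ for $L^1(\mu)$. Retain each of these in turn if its image is more than $\alpha$ away from the images already retained.

Let $\sigma=\theta-\hat\theta$. By (A1), $\sigma B_1=\varphi\lambda_1$ with $|\varphi|\le|\sigma|(g_1)$ and $|\varphi|\lambda_1\le|\sigma|B_1$. Thus $\sigma B=(Kf)\lambda_2$ for $f=\lambda_1(g_2)\varphi$, and
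\[
|f|\le|\sigma|(g_1)\lambda_1(g_2),\qquad \mu(|f|)\le|\sigma|B_1g_2,\qquad\lambda_2(K|f|)\le|\sigma|B\one .
\]
It follows that $\sigma B\in t\,\mathcal{K}_w$ for every $t\ge G$, where
\[
G=\bar\kappa^{-2}|\sigma|(g_1)\lambda_1(g_2)+\bar\kappa^{-1}|\sigma|B_1g_2+|\sigma|B\one,\qquad \int_\pi G\,dw\le3c_0\|\sigma\| .
\]
Put $c=\theta R_w\one$ and $\tau=4(\alpha G+|\sigma|S\one)/c$. We set $\tau=\infty$ when $c=0$, and also on the null set of words where $c$, $\hat\theta R_w\one$ or one of the integrals defining $\tau$ is infinite. Then $\int_\pi c\tau\,dw\le20c_0\alpha\|\sigma\|$, which is \eqref{eq:step2}.

To remove the normalizing constant, let $\hat\theta'=\Phi(\hat\theta,w)$ and $Qm=m-m(\XX)\hat\theta'$. The linear map $Q$ has norm at most $2$ and vanishes on $\hat\theta R_w$. Hence, when $\tau<\infty$,
\[
\Phi(\theta,w)=\hat\theta'+c^{-1}Q(\sigma B+\sigma S).
\]
Define
\[
m_i=\hat\theta'+\frac s{4\alpha}Q\chi_i,\qquad\Psi_i(\hat\theta,w,s)=[m_i^+].
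\]
These do not depend on $\theta$. If $s\ge\tau$, then $cs/(4\alpha)\ge G$, so that $\|c^{-1}\sigma B-\frac s{4\alpha}\chi_i\|\le s/4$ for some $i$. Also $c^{-1}\|\sigma S\|\le s/4$. Therefore $\|\Phi(\theta,w)-m_i\|\le s$. Both measures have total mass one and the first is positive, so $\|m_i-\Psi_i\|=2\|m_i^-\|\le s$. This gives $d(\Phi(\theta,w),\Psi_i)\le s$. For $s=1$, \eqref{eq:step1} is trivial. \qed

\begin{proposition}\label{prop:iter}
Let $M_*=4J_*$. For each $j\ge1$ there is a $(jL_*,M_*^{\,j})$-grid $\Gamma$ such that, for all $\theta$ and $\pi$,
\[
\int_\pi\theta R_w\one\;d\big(\Phi(\theta,w),\Gamma(w)\big)\,dw\le2^{-j}.
\]
\end{proposition}
\proof Let $\beta=1/(4c_0)$. Cut $w$ into blocks $w_1,\dots,w_j$ of length $L_*$, and let $\theta_i=\Phi(\theta,w_1\cdots w_i)$. We construct estimates $\hat\theta_i$ and scales $s_i=\beta^{k_i}$, $k_i\in\NN$, with $d(\theta_i,\hat\theta_i)\le s_i$. Start from $\hat\theta_0=\theta_*$ and $k_0=0$. With $\tau=\tau(\theta_i,\hat\theta_i,w_{i+1})$, let $s_{i+1}$ be the smallest power of $\beta$ that is at least $\max\{\beta s_i,\tau\wedge1\}$. Let $\hat\theta_{i+1}$ be the first of the points $\Psi_l(\hat\theta_i,w_{i+1},s_{i+1})$ lying within $s_{i+1}$ of $\theta_{i+1}$. It exists by \eqref{eq:step1}.

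We have $s_{i+1}\le\beta s_i+\tau/\beta$. By \eqref{eq:c0} and \eqref{eq:step2}, for every policy on the next block,
\[
\int_\pi\theta_iR_{w_{i+1}}\one\;s_{i+1}\,dw_{i+1}\le c_0\beta s_i+\frac{s_i}{16c_0\beta}=\frac{s_i}2 .
\]
Since $\theta R_w\one=\prod_{i<j}\theta_iR_{w_{i+1}}\one$ almost everywhere, we get $\int_\pi\theta R_w\one\,s_j\,dw\le2^{-j}$.

The point $\hat\theta_j$ is determined by $w$, by $(k_1,\dots,k_j)$ and by $j$ indices in $\{1,\dots,J_*\}$. The $j$ integers $1+k_i-k_{i+1}$ are nonnegative and their sum is at most $j$. There are thus at most $\binom{2j}j\le4^j$ sequences of scales. Take for $\Gamma(w)$ the points produced by all these sequences and all choices of indices. \qed

\subsection{The zero-one law}

We return to the model of Section~\ref{sec:pb}, for which $c_0=1$.

\begin{theorem}\label{th:main}
The following statements are equivalent.
\begin{itemize}
\item[i)] Assumption A holds.
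\item[ii)] $\mathcal{E}(L,M)<1$ for some $L$ and $M$.
\item[iii)] There are integers $L_*,M_*$ such that $\mathcal{E}(jL_*,M_*^{\,j})\le2^{-j}$ for all $j\ge1$.
\end{itemize}
Under i), one may take $L_*\le16\ell/\delta$ and $\log M_*\le C\kappa\delta^{-2}\log(2\kappa/\delta)$.
\end{theorem}
\proof Proposition~\ref{prop:iter} shows that $i)$ implies $iii)$. The bounds follow from $n_0\le8/\delta$ and $\bar\kappa\le8\kappa/\delta^2$. Clearly $iii)$ implies $ii)$.

Assume $ii)$, and let $(\gamma_1,\dots,\gamma_M)$ be an $(L,M)$-grid with error at most $1-\delta<1$. Set
\[
\lambda_w=\frac1M\sum_{i=1}^M\gamma_i(w),\qquad g_w=M\,R_w\one,\qquad B_w(x,\cdot)=R_w(x,\cdot)\wedge g_w(x)\lambda_w,
\]
with $g_w(x)=0$ on the null set where $R_w\one(x)=\infty$. Then (A1) and (A2) hold with $\ell=L$ and $\kappa=M$. Two probability measures satisfy $\|\theta\wedge\gamma\|=1-d(\theta,\gamma)$. So, for almost every $w$,
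\[
B_w\one(x)\ge R_w\one(x)\,\big(1-d(\Phi(\delta_x,w),\Gamma(w))\big).
\]
Integrating gives (A3). \qed

Taking the union of the sets $\Gamma(w)$ over all words removes the dependence on $w$. The filter then has the quantization rate of a finite dimensional vector, whatever $\XX$ is.

\begin{corollary}
Suppose that Assumption A holds and that $\YY$ is finite. Let $D_*=\log_2M_*+L_*\log_2(A|\YY|)$. For each $j\ge1$ there is a set $\Gamma\subset\mathcal{P}(\XX)$ of at most $2^{jD_*}$ points such that $\EE^\pi_\theta[d(\Theta_t,\Gamma)]\le2^{-j}$ for all $\theta$, $\pi$ and $t\ge jL_*$.
\end{corollary}

The dependence on $\kappa$ is optimal up to the logarithm. For a constant, unobserved state with $\kappa$ values, $\mathcal{E}(L,M)$ is the covering radius of a simplex of dimension $\kappa-1$, which forces $M_*\ge2^{\kappa-1}$.

\subsection{Models with a drift condition}

On unbounded spaces, uniformity in the initial law is often too much to ask. It can be traded for a moment.

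\medskip\noindent\textbf{Assumption B.} There are a decomposition satisfying (A1) and (A2), a measurable $U:\XX\to[1,\infty)$ and constants $\gamma\in(0,1)$, $\bar b\ge1$ such that
\begin{itemize}
\item[(B1)] $\int_\pi R_wU(x)\,dw\le\gamma U(x)+\bar b$ for all $x$ and $\pi$, where $|w|=\ell$,
\item[(B2)] (A3) holds at every $x$ with $U(x)\le\bar u:=2\bar b/(1-\gamma)$.
\end{itemize}

\begin{theorem}\label{th:drift}
Suppose Assumption B holds. There are $L_*$, $M_*$ and $c_*$, depending only on its constants, and for each $j\ge1$ a $(jL_*,M_*^{\,j})$-grid $\Gamma$, such that for all $\theta$ and $\pi$
\[
\EE^\pi_\theta\big[d\big(\Theta_{jL_*},\Gamma(W_{jL_*})\big)\big]\le c_*\,\theta(U)\,2^{-j}.
\]
\end{theorem}
\proof As in \cite{HM11}, we use a shifted weight $U'=U+k$, here with $k=4\bar b/\delta$. Let $u_1=2(\bar u+\bar b)/\delta$. Restrict $B_w(x,dx')$ to $\{U(x')\le u_1\}$, and call $S'_w$ the new remainder.

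If $U(x)\le\bar u$, Markov's inequality gives $\int_\pi S'_w\one(x)dw\le1-\delta/2$, whence $\int_\pi S_w'U'(x)dw\le\gamma U(x)+(1-\delta/4)k$. If $U(x)>\bar u$, (B1) bounds the same integral by $U'(x)-(1-\gamma)U(x)/2$. In both cases it is at most $(1-\delta')U'(x)$ for a constant $\delta'>0$.

The kernels $\widetilde R_w(x,dx')=R_w(x,dx')U'(x')/U'(x)$ therefore satisfy Assumption A with constants $(\ell,(u_1+k)\kappa,\delta')$. Iterating (B1) gives \eqref{eq:c0} with $c_0=1+\bar b/(1-\gamma)$. Apply Proposition~\ref{prop:iter} to these kernels and to the initial law $[U'\theta]$. Replace each grid point $\tilde\gamma$ by $[\tilde\gamma/U']$. Dividing a measure by $U'$ does not increase its norm, so \eqref{eq:norm} bounds the error by $2^{1-j}\theta(U')\le2(1+k)\theta(U)2^{-j}$. \qed

\section{Approximation results}\label{sec:approx}

Until Section~\ref{sec:cont}, $\XX=\{1,\dots,N\}$ and $\YY$ is arbitrary. We count as one operation an arithmetic step or comparison, a uniform random draw, the evaluation of a reward or of an entry $R_{a,y}(x,x')$, and the simulation of one transition. Two difficulties remain. The grids must be computed from the model alone, and only polynomially many words can be examined.

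\subsection{Computable grids}

Let $c_w$ be the sum of the entries of $R_w$. Note that $\theta R_w\one\le c_w$ and $\int_\pi c_w\,dw=N$.

\begin{lemma}\label{lem:grid}
Let $1/\rho$ be a positive integer and suppose $\mathcal{E}(L,M)<\rho^2$. Given a word $w$ of length $L$, a deterministic procedure computes a set $\Gamma^*(w)\subset\mathcal{P}(\XX)$ of at most $30M/\rho$ points, at a cost polynomial in $N,L,M,1/\rho$, such that
\[
\sup_{\theta,\pi}\EE^\pi_\theta\big[d(\Theta_L,\Gamma^*(W_L))\big]\le13N^3\rho .
\]
\end{lemma}
\proof Words with $c_w=0$ may be ignored. Let $P_w=R_w/c_w$ and $Z_w=\{\zeta P_w:\zeta\in[0,1]^N\}$. We first show that the whole set $Z_w$ is small for most words.

Let $\Gamma$ be an $(L,M)$-grid with error at most $\rho^2$. Let $\xi$ be a row vector of $N$ independent exponential variables of mean one, and put
\[
\Delta(w,\xi)=\min_{\gamma\in\Gamma(w)}\big\|\xi P_w-\|\xi P_w\|\gamma\big\|.
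\]
Using the initial law $[\xi]$, we get $\int_\pi c_w\EE[\Delta(w,\xi)]dw\le2N\rho^2$. Call $w$ \emph{good} if $\EE[\Delta(w,\xi)]\le\rho/4$. For every $\pi$, the other words contribute at most $8N\rho$ to $\int_\pi c_w\,dw$.

Fix a good $w$. With probability at least $1/2$, we have $\Delta(w,\xi)\le\rho$ and $\|\xi P_w\|\le4$. Then $\xi P_w$ is within $2\rho$ of one of the at most $5M/\rho$ points $i\rho\gamma$, with $0\le i\le4/\rho$ and $\gamma\in\Gamma(w)$. So there is a set $\Xi\subset\RR_+^N$ with $\PP(\xi\in\Xi)\ge\rho/(10M)$ whose image under $P_w$ has diameter at most $4\rho$. For $\zeta\in[0,1]^N$, the form of the exponential density gives
\[
\PP(\xi\in\Xi+\zeta/N)\ge e^{-1}\PP(\xi\in\Xi).
\]
If $\|\zeta P_w-\zeta'P_w\|>4N\rho$, the sets $\Xi+\zeta/N$ and $\Xi+\zeta'/N$ are disjoint. Hence $Z_w$ contains at most $30M/\rho$ points that are more than $4N\rho$ apart.

The procedure starts from $\Lambda_0=\{0\}$. For $x=1,\dots,N$, it extracts from
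\[
\{z+i\rho P_w(x,\cdot):\ z\in\Lambda_{x-1},\ 0\le i\le1/\rho\}\subset Z_w
\]
a maximal subset $\Lambda_x$ of points more than $4N\rho$ apart. If some list exceeds $30M/\rho$ points, it returns $\{\theta_*\}$. Otherwise it returns $\{[z]:z\in\Lambda_N\}$. For a good word the first case does not occur, and each point of $Z_w$ is within $\rho+4N^2\rho\le5N^2\rho$ of $\Lambda_N$. By \eqref{eq:norm}, the quantity $\theta R_w\one\,d(\Phi(\theta,w),\Gamma^*(w))$ is at most $5N^2\rho c_w$ for good words. It is at most $c_w$ for the others. Integrating gives $5N^3\rho+8N\rho$. \qed

\subsection{Dynamic programming by blocks}

For a measurable function $F$ from the words of length $L$ to $[0,T]$, define
\[
\mathfrak{B}_tF(\theta)=\sup_\pi\EE^\pi_\theta\Big[\sum_{i=0}^{L-1}h_{t+i}(X_i,a_i)+F(W_L)\Big].
\]
We adapt the estimator of \cite{BJKK} so that the sampled words do not depend on $\theta$.

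\begin{lemma}\label{lem:ml}
Let $\rho\in(0,1)$ and let $n$ be odd. One can draw a random family of words, without knowing $t$, $\theta$ or $F$, with the following property. For each fixed $(t,\theta,F)$, an estimator that evaluates $F$ only on this family is within $\rho$ of $\mathfrak{B}_tF(\theta)$ with probability at least $1-e^{-n/8}$. The size of the family and the cost of the estimator are polynomial in $N,T,A^L,1/\rho,n$.
\end{lemma}
\proof Let $q(dy|w,a)=c_{w(a,y)}\nu(dy)/c_w$. To sample this probability, draw $x$ proportionally to the column sums of $R_w$ and simulate one transition. Put $u(w)=F(w)\theta R_w\one/c_w$ for $|w|=L$, and for shorter words
\[
u(w)=\max_a\Big\{\bar h(w,a)+\int u\big(w(a,y)\big)q(dy|w,a)\Big\},\qquad\bar h(w,a)=\frac{\theta R_wh_{t+|w|}(\cdot,a)}{c_w}.
\]
Then $0\le u\le T+L$, and dynamic programming gives $\mathfrak{B}_tF(\theta)=Nu(\emptyset)$.

Let $\hat u_{-1}=0$. For $k\ge0$, let $\hat u_k(w)=u(w)$ if $|w|=L$, and otherwise
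\[
\hat u_k(w)=\max_a\Big\{\bar h(w,a)+\sum_{l=0}^k16^{l-k}\sum_{i=1}^{16^{k-l}}\big(\hat u_l-\hat u_{l-1}\big)\big(w(a,y_{a,l,i})\big)\Big\}.
\]
The $y_{a,l,i}$ are independent with law $q(\cdot|w,a)$, and every recursive call uses fresh samples. The sampled words do not depend on $(t,\theta,F)$. By induction on $p=L-|w|$, there are at most $(5A)^p32^k$ calls. We also claim that
\[
\|\hat u_k(w)-u(w)\|_{L^2}\le(7\sqrt A)^p(T+L)2^{-k},\qquad k\ge-1 .
\]
This is clear if $p=0$ or $k=-1$. Otherwise, write $\varepsilon2^{-l}$ for the bound at depth $p-1$ and level $l$. For a fixed action, the expectations telescope, so the bias is at most $\varepsilon2^{-k}$. The standard deviation is at most $\sum_{l\le k}4^{l-k}\,3\varepsilon2^{-l}\le6\varepsilon2^{-k}$. The maximum over the actions costs a factor $\sqrt A$, which proves the claim.

Take the least $k$ with $N(7\sqrt A)^L(T+L)2^{-k}\le\rho/2$. By Chebyshev's inequality, $N\hat u_k(\emptyset)$ is within $\rho$ of its target with probability at least $3/4$. By Hoeffding's inequality, the median of $n$ independent copies has the stated property. \qed

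\begin{theorem}\label{th:algo}
Let $\epsilon,p\in(0,1/2]$ and $1/\rho=\lceil16N^3T^2/\epsilon\rceil$. Given $L$ and $M$ such that $\mathcal{E}(L,M)<\rho^2$, a randomized algorithm computes $V_0(\theta_0)$ within $\epsilon$, with probability at least $1-p$, at a cost polynomial in
\[
N,\quad T,\quad1/\epsilon,\quad A^L,\quad M,\quad\log(1/p).
\]
In particular, under Assumption A and for $p=1/8$, the cost is at most
\begin{equation}\label{eq:D}
(NT/\epsilon)^{CD},\qquad D=\frac{\kappa}{\delta^2}\log\frac{2\kappa}\delta+\frac\ell\delta\log A .
\end{equation}
The algorithm then needs the numbers $\ell,\kappa,\delta$, but not the decomposition.
\end{theorem}
\proof Let $J=\lceil T/L\rceil$. For each $j<J$, draw an independent family $\mathcal{W}_j$ as in Lemma~\ref{lem:ml}. Let $\gamma(\theta,w)$ be the first point of $\Gamma^*(w)$ closest to $\Phi(\theta,w)$. Define random functions on $\mathcal{P}(\XX)$, backward from $\widehat V_J=0$. Put
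\[
F_{j,\theta}(w)=\widehat V_{j+1}\big(\gamma(\theta,w)\big),
\]
and let $\widehat V_j(\theta)$ be the estimate of $\mathfrak{B}_{jL}F_{j,\theta}(\theta)$ based on $\mathcal{W}_j$, rounded to the nearest multiple of $\rho$ in $[0,T]$. The output is $\widehat V_0(\theta_0)$.

To compute it, one needs $\widehat V_{j+1}$ only on the union of the sets $\Gamma^*(w)$ over the words of length $L$ in $\mathcal{W}_j$. This set has polynomial size and does not depend on $\theta$. Tabulating these values backward in $j$ has a cost polynomial in $n$ and in the listed parameters.

For the error, we show that for each fixed $\theta$
\begin{equation}\label{eq:ind}
\PP\big(|\widehat V_j(\theta)-V_{jL}(\theta)|>(J-j)\epsilon/T\big)\le p_j,
\end{equation}
where $p_J=0$ and $p_j=A^Lp_{j+1}/\rho+e^{-n/8}$. Assume this at $j+1$. Let $\mathcal{N}$ be the random set of words $w$ for which the event in \eqref{eq:ind}, with index $j+1$, occurs at $\gamma(\theta,w)$. Regard each $\mathbf{a}\in\mathbb{A}^L$ as a policy. Then
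\[
\sup_\pi\PP^\pi_\theta(W_L\in\mathcal{N})\le\sum_{\mathbf{a}\in\mathbb{A}^L}\PP^{\mathbf{a}}_\theta(W_L\in\mathcal{N}).
\]
The right side has expectation at most $A^Lp_{j+1}$. So it is at most $\rho$, except with probability $A^Lp_{j+1}/\rho$. When it is, \eqref{eq:bellman}, the Lipschitz property of $V$ and Lemma~\ref{lem:grid} give
\[
|\mathfrak{B}_{jL}F_{j,\theta}(\theta)-V_{jL}(\theta)|\le(J-j-1)\epsilon/T+T\rho+13N^3T\rho .
\]
The function $F_{j,\theta}$ is independent of $\mathcal{W}_j$. By Lemma~\ref{lem:ml}, estimation and rounding add at most $2\rho$, except with probability $e^{-n/8}$. Since $16N^3T\rho\le\epsilon/T$, \eqref{eq:ind} follows.

Finally $J\le T$ and $p_0\le T(A^L/\rho)^Te^{-n/8}$. An integer $n$ of order $T\log(A^L/\rho)+\log(1/p)$ is therefore enough. Under Assumption A, take $L=jL_*$ and $M=M_*^{\,j}$ from Theorem~\ref{th:main}, with $j=1+\lceil2\log_2(1/\rho)\rceil$. \qed

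The same proof applies when the first action is prescribed, and so it also provides a policy. At each date, compute the exact filter, estimate the value of each action within $\epsilon/T$ with $p=\epsilon/(AT^2)$, and play the best one. The expected loss is at most $3\epsilon/T$ per date, hence at most $3\epsilon$ in total.

\subsection{Continuous hidden state}\label{sec:cont}

We now take the state $z=(x,y)\in\XX\times\YY$ of \cite{dSDN}, with $y$ observed and both spaces standard Borel. We add a control and a deterministic motion between random jumps.

\medskip\noindent\textbf{Assumption C.} There are $\lambda\in\mathcal{P}(\XX)$, $\nu\in\mathcal{P}(\YY)$, measurable functions $r,s,\phi$ and constants $\bar r\ge1$, $\delta\in(0,1]$ such that
\begin{itemize}
\item[(C1)] from $z=(x,y)$ under the action $a$, the next state has law
\[
r(u,v,z,a)\,\lambda(du)\nu(dv)+s(v,z,a)\,\delta_{\phi(x,a)}(du)\nu(dv),
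\]
\item[(C2)] $0\le r,s\le\bar r$ and $\int s(v,z,a)\nu(dv)\le1-\delta$.
\end{itemize}
Sampling $\lambda$ or $\nu$, and evaluating $r$, $s$, $\phi$ or a reward, each count as one operation.

\begin{theorem}\label{th:cont}
Suppose Assumption C holds, and let $\epsilon\le1/2$. A randomized algorithm computes $V_0(\delta_{z_0})$ within $\epsilon$, with probability at least $3/4$, in at most $(T/\epsilon)^{D'}$ operations. The exponent $D'$ depends only on $A$, $\bar r$ and $\delta$.
\end{theorem}
\proof The Appendix reduces the problem to Theorem~\ref{th:algo}. \qed

The setting of \cite{dSDN} falls under the case $s=0$. Their moment, Lipschitz and lower bound assumptions are not needed.

\section{Examples}\label{sec:ex}

\noindent\textbf{Noisy dynamics.} Let $R_{a,y}(x,dx')=P_a(x,dx')\,q_a(y|x')$, with an arbitrary observation density $q_a$. Suppose that $P_a(x,\cdot)\wedge\kappa\lambda$ always has mass at least $\delta$, for some $\lambda\in\mathcal{P}(\XX)$. Then Assumption A holds with $\ell=1$, $\lambda_{a,y}=[q_a(y|\cdot)\lambda]$ and $g_{a,y}=\kappa\lambda(q_a(y|\cdot))$.

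On $\RR^m$, consider $X_{t+1}=f(X_t,a_t)+\xi_t$, with $f$ measurable and $|f(x,a)|\le\gamma|x|+c$ for some $\gamma<1$. Let the $\xi_t$ be i.i.d.\ and integrable, with a law that is not singular with respect to Lebesgue measure. This law dominates a nonzero bounded density with compact support. The construction above therefore works for $x$ in any bounded set, with $\lambda$ uniform on a ball. Theorem~\ref{th:drift} applies with $U=1+|x|$, for any sensor.

\medskip\noindent\textbf{Informative sensors.} Let $\XX$ be finite. Suppose that a guess drawn from a law $\lambda_{a,y}$ equals the new hidden state with probability at least $\delta$, whatever the previous state and action. Then Assumption A holds with $\ell=\kappa=1$, $g_{a,y}=R_{a,y}\one$ and $B_{a,y}(x,x')=R_{a,y}(x,x')\lambda_{a,y}(x')$. Planning based on decoding the state is studied in \cite{DJS26}.

\medskip\noindent\textbf{An information criterion.} The two effects can be measured jointly. For finite $\XX$ and $\YY$, let $\mathcal{I}$ be the maximum of the conditional mutual information $I(X_0;X_1\,|\,Y_1)$, in nats, over all initial laws and actions. It is the amount of information that survives one step without being observed.

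\begin{proposition}
Assumption A holds with $\ell=1$, $\kappa=e^{\mathcal{I}+2}$ and $\delta=1/(\mathcal{I}+2)$. Hence the exponent in \eqref{eq:D} satisfies $D\le C(\mathcal{I}+2)^3e^{\mathcal{I}}+(\mathcal{I}+2)\log A$.
\end{proposition}
\proof Take for $\nu$ the counting measure and fix $a$. Let $\Phi_{x,y}=[R_{a,y}(x,\cdot)]$. For a family $\lambda=(\lambda_y)$ of strictly positive laws, set
\[
F(\theta,\lambda)=\sum_{x,y,x'}\theta(x)R_{a,y}(x,x')\log\frac{\Phi_{x,y}(x')}{\lambda_y(x')} .
\]
This function is linear in $\theta$ and convex in $\lambda$, and its infimum in $\lambda$ is $I(X_0;X_1|Y_1)$. By the minimax theorem, some $\lambda$ satisfies $F(\delta_x,\lambda)\le\mathcal{I}+1/2$ for all $x$. Since $u\log u\ge-1/e$, the positive part of the logarithm has mean at most $\mathcal{I}+1$. By Markov's inequality, the transitions with $\Phi_{x,y}(x')>\kappa\lambda_y(x')$ have probability at most $1-\delta$. Put them in $S_{a,y}$ and take $g_{a,y}=\kappa R_{a,y}\one$. \qed

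\noindent\textbf{Hard instances.} Neither the term in $\kappa$ nor the term in $A$ of \eqref{eq:D} can be much improved. We assume the randomized exponential time hypothesis. By \cite{IPZ01}, it implies that no randomized algorithm decides 3-SAT with $m$ clauses in time $2^{o(m)}$. The reductions below follow those of \cite{PT87,GMR}.

\begin{proposition}
Suppose that a randomized algorithm computes the value within $\epsilon$, with probability $3/4$, for all finite models satisfying Assumption A with $\ell=1$. Suppose that it runs in time $n^{D(\kappa,\delta,A)}$, where $n$ is the input length multiplied by $T/\epsilon$. Then $D(\kappa,1,2)$ is not $o(\kappa/\log\kappa)$, and $D(1,\frac12,A)$ is not $o(\log A)$.
\end{proposition}
\proof Split the at most $3m$ variables of a formula into $k$ groups of $b$ variables. The action at time $t<k$ assigns group $t$. The hidden state consists of the time, frozen at $k$, of a clause drawn uniformly at the start, and of a flag telling whether that clause is already satisfied. Only the time is observed. The only reward is the flag at time $k$. The value is $1$ if the formula is satisfiable, and at most $1-1/m$ otherwise.

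Take first $b=1$. Each observation leaves $2m$ possible states, so $\kappa=2m$ and $\delta=1$ are admissible. As $A=2$ and $n=m^{O(1)}$, the first claim follows.

Next take $b=k=\lceil\sqrt{3m}\rceil$. At each step, with probability $1/2$, send the chain to an observed absorbing state with no reward. Now $\kappa=1$ and $\delta=1/2$ are admissible, and the accuracy $2^{-k}/(3m)$ decides the formula. Both $\log n$ and $\log A$ are $O(\sqrt m)$, which gives the second claim. \qed

In the first construction $\mathcal{I}\le\log(2m)$. The exponential dependence of $D$ on $\mathcal{I}$ is thus necessary as well.

\appendix
\section{Proof of Theorem~\ref{th:cont}}

Let $B_{a,v}(z,\cdot)=r(u,v,z,a)\lambda(du)\otimes\delta_v$ and $S_{a,v}(z,\cdot)=s(v,z,a)\delta_{(\phi(x,a),v)}$, so that $R_{a,v}=B_{a,v}+S_{a,v}$. Write $S_w$ for the product of the kernels $S$ along a word. Set $\eta=\epsilon\delta/(22T^2)$. Let $L_0$ be the least integer with $2T\bar r(1-\delta/2)^{L_0}\le\eta$, and let
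\[
H=2L_0T\bar r(A\bar r)^{L_0},\qquad n=\lceil C(TAH/\eta)^4\rceil .
\]
Both are bounded by a power of $T/\epsilon$ that depends only on $A,\bar r,\delta$.

For each $t<T$, draw independently $u^1_t,\dots,u_t^n$ from $\lambda$ and $v_t^1,\dots,v_t^n$ from $\nu$. Let $R^t_{a,j}$ be the kernel $R_{a,v_t^j}$ with $\lambda$ replaced by the empirical law of the $u^i_t$. Define $V'_T=0$ and
\[
V'_t(m)=\max_a\Big\{m(h_t(\cdot,a))+\frac1n\sum_{j=1}^nV'_{t+1}(mR^t_{a,j})\Big\}.
\]
Let $\mathcal{M}_t$ be the set of measures $\delta_{z_0}R^0_{a_0,j_0}\cdots R^{t-1}_{a_{t-1},j_{t-1}}$. Let $\mathcal{Z}_0=\{z_0\}$, and let $\mathcal{Z}_{t+1}$ consist of the points $(u^i_t,v^j_t)$ and $(\phi(x,a),v_t^j)$, for $(x,y)\in\mathcal{Z}_t$ and $a\in\mathbb{A}$. The sets $\mathcal{M}_t$ and $\mathcal{Z}_t$ have at most $(2An^2)^t$ elements and are independent of the samples of date $t$.

\begin{lemma}\label{lem:conc}
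With probability at least $7/8$, for all $t,a,j$, all $m\in\mathcal{M}_t$ and all $z\in\mathcal{Z}_t$,
\begin{gather}
\Big|\frac1n\sum_{l}V_{t+1}(mR_{a,v_t^l})-\int V_{t+1}(mR_{a,v})\nu(dv)\Big|\le\eta\|m\|,\label{eq:a}\\
\big|V_{t+1}(mR^t_{a,j})-V_{t+1}(mR_{a,v^j_t})\big|\le3\eta\|m\|,\label{eq:b}\\
\frac1n\sum_lR^t_{a,l}\one(z)\le1+\eta,\qquad\frac1n\sum_ls(v_t^l,z,a)\le1-\frac\delta2.\label{eq:c}
\end{gather}
\end{lemma}
\proof For a signed measure $\sigma$, define the seminorm
\[
\mathfrak{p}(\sigma)=\sum_{k<L_0}\ \sum_{a_0,\dots,a_k}\int\Big(\big|\sigma S_wh_{t+1+k}(\cdot,a_k)\big|+T\big\|\sigma S_wB_{a_k,v_{k+1}}\big\|\Big)\,\nu(dv_1)\cdots\nu(dv_{k+1}),
\]
where $w=(a_0,v_1)\cdots(a_{k-1},v_k)$. Decompose $J^\pi_{t+1}$ according to the first of the next $L_0$ steps at which $B$ is used. By (C2), the part where $B$ is not used is small, and we obtain
\begin{equation}\label{eq:p}
|V_{t+1}(m_1)-V_{t+1}(m_2)|\le\mathfrak{p}(m_1-m_2)+T(1-\delta)^{L_0}\|m_1-m_2\| .
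\end{equation}
Since $B$ has a density, $\mathfrak{p}(\sigma)$ is a sum of at most $2L_0A^{L_0}$ terms. Each is the average, under a probability measure, of quantities $|\sigma(f)|$ with $0\le f\le T\bar r^{L_0}$.

Condition on the samples of earlier dates, and assume $\|m\|=1$ by homogeneity. Given $v_t^j$, the measure $\sigma=mR^t_{a,j}-mR_{a,v^j_t}$ is the centered mean of $n$ independent positive measures of mass at most $\bar r$. Thus $\EE[\mathfrak{p}(\sigma)]\le H/\sqrt n\le\eta$, and the last term of \eqref{eq:p} is at most $\eta$.

All the claims therefore hold if $\mathfrak{p}(\sigma)$ and the averages in \eqref{eq:a} and \eqref{eq:c} are within $\eta$ of their means, taken given $v_t^j$ in the case of $\mathfrak{p}(\sigma)$. Each is a function of at most $2n$ independent samples, and changes by at most $2H/n$ when one sample is changed. By McDiarmid's bounded differences inequality, each deviates by more than $\eta$ with probability at most $2\exp(-n\eta^2/(4H^2))$. There are at most $(An)^{CT}$ of them, so a union bound applies with our choice of $n$. \qed

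\noindent\textbf{Proof of Theorem~\ref{th:cont}.}
Work on the event of Lemma~\ref{lem:conc}. Backward induction gives $|V'_t(m)-V_t(m)|\le\varepsilon_t\|m\|$ on $\mathcal{M}_t$, with $\varepsilon_T=0$ and $\varepsilon_t=(1+\eta)\varepsilon_{t+1}+4\eta$. Hence $|V_0'-V_0|(\delta_{z_0})\le8T\eta$.

We turn the sampled recursion into a finite model. At time $t$, the observation $(t,j)$ has kernel $R^t_{a,j}/(n(1+\eta))$. We delete any move by $S$ that follows $L_0$ consecutive such moves. The missing mass, and all the mass at time $T$, goes to an observed absorbing state with no reward. By \eqref{eq:c}, this defines a Markov kernel. The division by $1+\eta$ changes the value by at most $2T^2\eta$. Under any policy, a deletion occurs with probability at most $T(1-\delta/2)^{L_0}\le\eta$, so the deletions change it by at most $T\eta$. The value of the finite model is thus within $11T^2\eta\le\epsilon/2$ of $V_0(\delta_{z_0})$.

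A state is labelled by the time, the index of the last observation, the index of the last jump location (or $z_0$), and the at most $L_0$ actions played since. There are at most $1+(T+1)(n+1)^2(L_0+1)A^{L_0}$ states. For the observation $(t,j)$, take as reference measure the uniform law on the $n$ states $(u^i_t,v^j_t)$ reached by a jump. Take $g=\bar r/n$ on the states of time $t$ and $g=0$ elsewhere. For the absorbing observation, take the Dirac mass at the absorbing state and $g=1$. By \eqref{eq:c}, Assumption A holds with constants $(1,\bar r+1,\delta/2)$.

It remains to apply Theorem~\ref{th:algo} with accuracy $\epsilon/2$ and $p=1/8$. If \eqref{eq:c} fails at some state of the finite model, the algorithm returns $0$. The total probability of failure is at most $1/4$. \qed

\end{document}
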